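# Adaptive estimation of a common covariance matrix for meta-analysis under arbitrary isotropic heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random effects meta-analysis of covariance matrices usually assumes that the studies deviate from a common matrix according to an inverse Wishart law. We assume only that the deviations have no preferred direction. Their eigenvalues may be unknown, unbounded and different in every study. For $k$ studies with sizes comparable to the dimension $p$, we determine the minimax risk for the common matrix up to scale, with its exact constant, as $k$ and $p$ grow at any relative rate. Each study contributes an effective sample size, given by a multiplicative version of the free Fisher information of its spectrum. We construct one estimator that attains this risk for all configurations of eigenvalues, so that knowing the heterogeneity is asymptotically worth nothing. It also gives confidence intervals for the individual correlations. In the inverse Wishart model with $\nu$ degrees of freedom, a study of size $n$ is worth $n\nu/(n+\nu)$ observations, which can exceed its worth under pooling by a factor of order $p$.

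## 1. Introduction

Gene correlation networks are derived from covariance matrices whose dimension is comparable to the size of a single study. Several studies must therefore be combined, although they differ in platform, protocol and patients. Bilgrau et al. (2018) treated these differences as random effects. In their random covariance model (RCM), the study covariances are inverse Wishart around a common matrix, which is fitted by an EM algorithm. Their evidence that this improves on pooling came from simulations, and they asked whether a single heterogeneity parameter is flexible enough. This leaves open how accurately the common matrix can be estimated in high dimension, and how much accuracy is lost when the law of the random effects is unknown.

The closest results known to us concern fixed dimension or particular estimators. Besson, Bidon and Tourneret (2008a,b) derived estimators and lower bounds in a complex version of the RCM. Fixed-$p$ asymptotics are available for a scalar random effect (Ayadi, Bouchard and Pascal, 2026) and for estimators that retain only the span of each sample (Ciobotaru and Mazza, 2018). In high dimension, Lodhia, Levin and Levina (2022) compared harmonic and arithmetic means of Wishart matrices, and Bun et al. (2016) studied the denoising of a single matrix. Franks and Moitra (2020) and Lau and Ramachandran (2025) obtained rates for the estimator of Tyler (1987), which corresponds to one observation per study.

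We answer both questions in a model where every study has its own $p$ unrestricted heterogeneity parameters. The minimax risk is $(1+o(1))\,p/\sum_iN_i$, where the effective sample size of a study satisfies

$$
\frac{N_i}{p}\approx\frac{1-(1-n_i/p)_+^3}{3}+\frac{4\pi^2}{3}\int\varrho_i(x)^3\,dx .
$$

Here $\varrho_i$ is the limiting density of the log-eigenvalues of the study's scatter matrix relative to the common matrix. The lower bound holds even if all $kp$ heterogeneity parameters are known, and it is attained without knowing any of them. Study-specific nuisance parameters usually destroy efficiency (Neyman and Scott, 1948). They do not here, because a large random matrix reveals its own score function.

Several ingredients come from earlier work. One-step estimation with an estimated score is due to Stone (1975) and Bickel (1982). Our score is a smoothed form of the eigenvalue formula of Stein (1986), close to that of Ledoit and Wolf (2022); see also Ledoit and Péché (2011). The cubic integral is the free Fisher information of Voiculescu (1993), which Shiber (2006) related to Cramér–Rao bounds and which occurs in matrix denoising (Pourkamali, Barbier and Macris, 2023). Our starting value is the estimator of Auderset, Mazza and Ruh (2008). Its analysis combines the Cheeger approach of Franks and Moitra with a De Giorgi level-set iteration.

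Section 2 presents the model, the estimator and the main theorems. Section 3 specializes them to the RCM and compares with pooling, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. A hierarchical model with unrestricted spectra

There are $k$ independent studies. The rows $x$ of the $n_i\times p$ data matrix $X_i$ are conditionally independent and follow

$$
\Sigma_i=\Sigma^{1/2}W_i\Sigma^{1/2},\qquad W_i=O_i\Lambda_iO_i^\top,\qquad x\mid\Sigma_i\sim\mathcal N_p(0,\Sigma_i). \tag{2.1}
$$

The $O_i$ are unobserved Haar orthogonal matrices, and the $\Lambda_i$ are arbitrary positive diagonal matrices. Every orthogonally invariant law for $W_i$ is a mixture of such laws. In particular, the RCM is the mixture $W_i\sim\mathcal W_p^{-1}(I,\nu)$. We write $S_i=X_i^\top X_i$ and assume throughout that

$$
p/\kappa\le n_i\le\kappa p \tag{2.2}
$$

for a fixed $\kappa\ge1$. All the $S_i$ may thus be singular. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\kappa$.

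Let $\tau=p^{-1}\operatorname{tr}$, $A^\circ=A-\tau(A)I$ and $\|A\|_j=(\tau|A|^j)^{1/j}$, and let $\|A\|$ be the operator norm. The matrix $\Sigma$ is identified up to a scalar, which suffices for all correlations and partial correlations. We use the squared affine invariant distance between shapes, truncated at one:

$$
L(\check\Sigma,\Sigma)=\min\Big\{1,\ \big\|\big(\log\Sigma^{-1/2}\check\Sigma\Sigma^{-1/2}\big)^\circ\big\|_2^2\Big\}.
$$

### 2.1. The likelihood function and the effective sample size

Consider one study and omit its index. Up to a constant, its log-likelihood is

$$
-\tfrac n2\log|\Sigma|+F(\Sigma^{-1/2}S\Sigma^{-1/2}),\qquad F(S)=\log\mathbb E_W\Big[|W|^{-n/2}e^{-\operatorname{tr}(W^{-1}S)/2}\Big].
$$

By equivariance we may take $\Sigma=I$ in this subsection and the next. The score in a symmetric direction $H$ is $\frac12\operatorname{tr}(HT)$, where

$$
T=\mathbb E[W^{-1}\mid X]\,S-nI.
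$$

Define the *effective sample size*

$$
N=N(\Lambda,n)=\frac{\mathbb E\operatorname{tr}T^2}{p(p+1)},\qquad N_\bullet=\sum_{i=1}^kN(\Lambda_i,n_i). \tag{2.3}
$$

Without heterogeneity, $T=S-nI$ and $N=n$. Put $r=\min(n,p)$ and $q=r/p$.

**Theorem 1 (Effective sample size).**

*(a) For every $\Lambda$,*

$$
\tfrac p3\{1-(1-q)^3\}-Cp^{2/3}\le N(\Lambda,n)\le n .
$$

*(b) Let $p\to\infty$ with $n/p$ convergent, and write $q_\infty=\lim q$. Suppose that the spectral distribution of $\Lambda$ converges weakly to a probability measure on $(0,\infty)$. Let $\varrho$, of mass $q_\infty$, be the image under the logarithm of the positive part of the limiting spectral distribution of $S/n$. Then $\varrho$ has a density in $L^3(\mathbb R)$, and*

$$
\frac Np\to\frac{1-(1-q_\infty)^3}{3}+\frac{4\pi^2}{3}\int\varrho^3 .
$$

By (a), a study with $n\ge p$ is worth about $p/3$ observations or more, however severe its heterogeneity.

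### 2.2. An empirical expectation step

The conditional expectation in $T$ is the expectation step of the EM algorithm. It depends on $\Lambda$, but it has an approximation that does not. Write $S=\sum_as_au_au_a^\top$ with $s_1>\dots>s_r>0$ and $s_a=0$ for $a>r$. For $\theta>0$ define

$$
\Xi(S)=\sum_{a=1}^p\xi_au_au_a^\top,\qquad \xi_a=\frac1p\sum_{b=1}^p\frac{s_a^2-s_b^2}{s_a^2-2s_as_b\cos2\theta+s_b^2}, \tag{2.4}
$$

with $0/0=0$. This matrix is traceless and is unchanged when $S$ is rescaled. Define also

$$
P_\theta(u)=\frac{\sin\theta}{2\pi(\cosh u-\cos\theta)},\qquad \rho_\theta(y)=\frac1p\sum_{a\le r}P_\theta(y-\log s_a),
$$

and, with $\beta=1-\theta/\pi=\int P_\theta$,

$$
J_\theta=\frac\beta3\{1-(1-q)^3\}+\frac{4\pi^2}{3}\int\rho_\theta^3 . \tag{2.5}
$$

**Proposition 1 (A universal score).** *For every $\Lambda$ and $p^{-1/3}\le\theta\le1/4$,*

$$
\mathbb E\|T/p-\Xi(S)\|_2^2\le C\theta,\qquad |N/p-\mathbb EJ_\theta|\le C\theta .
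$$

### 2.3. Estimation procedure

Let $m=\min(k,p)$ and $\ell=\lfloor p/(2\kappa)\rfloor$. Let $V_i$ be the span of the first $\ell$ observations of study $i$, and let $\Pi(V)$ denote the orthogonal projector onto $V$. The subspace $\Sigma^{-1/2}V_i$ is uniformly distributed whatever $\Lambda_i$ is. We compute a starting value from a small fraction of these subspaces and then take one scoring step.

> **Algorithm 1.** Adaptive estimation of the common covariance matrix
>
> **Input:** $X_1,\dots,X_k$. **Output:** $\hat\Sigma$ and $\hat N$.
>
> 1. Set $\theta=m^{-1/10}$ and $k_0=\lceil\theta^{1/3}k\rceil$.
> 2. Find $\tilde\Sigma$ of determinant one with $\sum_{i\le k_0}\Pi(\tilde\Sigma^{-1/2}V_i)=(k_0\ell/p)I$.
> 3. For $i>k_0$, compute $\Xi_i=\Xi(\tilde\Sigma^{-1/2}S_i\tilde\Sigma^{-1/2})$.
> 4. Set $\hat N=\sum_{i>k_0}\operatorname{tr}\Xi_i^2$ and $M=(p/\hat N)\sum_{i>k_0}\Xi_i$.
> 5. Clip the eigenvalues of $M$ to $[-1,1]$, giving $\bar M$. Set $\hat\Sigma=\tilde\Sigma^{1/2}e^{\bar M}\tilde\Sigma^{1/2}$.

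Step 2 is the likelihood equation of a geodesically convex problem. It has a unique solution almost surely when $k_0>p^2/\{\ell(p-\ell)\}$ (Auderset, Mazza and Ruh, 2008, Theorems 2 and 3). The following is our main result.

**Theorem 2 (Exact minimax risk and adaptation).** *If $m\ge C$, then for all $\Lambda_1,\dots,\Lambda_k$,*

$$
(1-Ck^{-1/2})\frac p{N_\bullet}\le\inf_{\check\Sigma}\sup_\Sigma\mathbb EL(\check\Sigma,\Sigma)\le\sup_\Sigma\mathbb EL(\hat\Sigma,\Sigma)\le(1+Cm^{-1/30})\frac p{N_\bullet}.
$$

*The suprema are over all positive definite matrices. The infimum is over all estimators, including those that use $\Lambda_1,\dots,\Lambda_k$.*

Thus $\hat\Sigma$ is optimal for each configuration of heterogeneity separately. The dimension may be arbitrarily large compared with the number of studies.

### 2.4. Interpretation and inference

The statistic $\hat N$ can be used as a sample size in Fisher's interval for a correlation. Let $R$ and $\hat R$ be the correlation matrices of $\Sigma$ and $\hat\Sigma$.

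**Theorem 3 (Inference for network edges).** *Along any sequence of models (2.1)–(2.2) with $m\to\infty$, and for any pairs $a\ne b$, we have $\hat N/N_\bullet\to1$ in probability and*

$$
\hat N^{1/2}\big(\operatorname{artanh}\hat R_{ab}-\operatorname{artanh}R_{ab}\big)\xrightarrow{d}\mathcal N(0,1).
$$

The resulting intervals have width of order $(kp)^{-1/2}$. A meta-analysis of the two genes alone cannot in general achieve this. In the RCM their $2\times2$ covariance matrices are inverse Wishart with $\nu-p+2$ degrees of freedom. Even if observed exactly, these carry the information of only $k(\nu-p+2)$ observations.

## 3. Comparison with pooling

**Corollary 1 (The inverse Wishart case).** *Let $W_i\sim\mathcal W_p^{-1}(I,\nu_i)$ with arbitrary $\nu_i>p-1$, and let $m\ge C$. The minimax risk with known $\nu_i$ and the risk of $\hat\Sigma$ both equal*

$$
\{1+O(m^{-1/30})\}\;p\Big/\sum_{i=1}^k\frac{n_i\nu_i}{n_i+\nu_i}.
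$$

For comparison, take a common $\nu>p+3$ and scale so that $\mathbb E\Sigma_i=I$. Let $n_\bullet=\sum_in_i$, and let $\mathrm{ICC}=1/(\nu-p)$ be the intra-study correlation of Bilgrau et al. By the inverse Wishart moments in their derivation of the ICC, an off-diagonal entry of $\sum_iS_i/n_\bullet$ has variance

$$
\frac1{N_{\rm pool}}=\frac{\nu-p-1}{\nu-p-3}\cdot\frac{\sum_in_i\{1+(n_i-1)\mathrm{ICC}\}}{n_\bullet^2}.
$$

With equal sizes, pooling therefore extracts at most $\nu-p$ observations from a study. The optimal number $n\nu/(n+\nu)$ is at least $\frac12\min(n,p-1)$. For a fixed ICC, the ratio is of order $p$.

The table evaluates both formulas for the 11 diffuse large B-cell lymphoma studies of Bilgrau et al., where $p=300$ and $n_\bullet=2046$. It uses their fitted values of $\nu$ and involves no new analysis of the data.

| Genes | $\nu$ | $\sum_i n_i\nu/(n_i+\nu)$ | $N_{\rm pool}$ |
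|---|---|---|---|
| Most variable | 773.16 | 1570 | 1335 |
| Randomly chosen | 388.87 | 1295 | 526 |

## 4. Discussion

For many large studies, a parametric law for the random effects is unnecessary. Isotropy alone allows the same first-order accuracy as complete knowledge of their eigenvalues. Some assumption on their directions is needed, since a distortion shared by all studies cannot be separated from $\Sigma$.

The results have limits. The exponent $1/30$ and the tuning of Algorithm 1 were chosen to keep the proof short, and we have not examined performance at values such as $k=11$. For fixed large $k$, Theorem 2 gives the risk only up to a factor close to one. We have not treated study sizes of a different order from $p$, nor the high-dimensional risk of the RCM maximum likelihood estimator itself.

## Appendix A. The score and integration by parts

The traceless symmetric matrices form an absolutely irreducible representation of the orthogonal group, of dimension $d=p(p+1)/2-1$. Hence, if the joint law of two random symmetric matrices $A,B$ is invariant under conjugation and $H$ is traceless symmetric,

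$$
\mathbb E[\operatorname{tr}(HA)B^\circ]=d^{-1}\,\mathbb E\operatorname{tr}(A^\circ B^\circ)\,H. \tag{A.1}
$$

Consider one study with $\Sigma=I$, so that $X=GW^{1/2}$ with $G$ standard Gaussian and independent of $W$. Here and in Section B.1, $W$ may either have a fixed spectrum or follow $\mathcal W_p^{-1}(I,\nu)$. In the latter case we define $F$, $T$ and $N$ by the same formulas, and conjugacy gives $T=(\nu+n)S(I+S)^{-1}-nI$.

Put $x_a=\log s_a\in[-\infty,\infty)$ and $x_{ab}=x_a-x_b$, with $x_{ab}=0$ when $a,b>r$. Sums over $a<b$ omit pairs with $a,b>r$.

**Inequalities for the score.** The function $F$ is orthogonally invariant, and it is convex because it is a log-Laplace transform. Therefore

$$
\mathbb E[W^{-1}\mid X]=-2\nabla F(S)=\sum_a\delta_au_au_a^\top,
$$

where $\delta_a>0$, $\partial\delta_a/\partial s_a\le0$ and $(\delta_a-\delta_b)(s_a-s_b)\le0$. The eigenvalues of $T$ are $g_a-n$, with $g_a=s_a\delta_a$. Since

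$$
(g_a-g_b)(s_a+s_b)-(g_a+g_b)(s_a-s_b)=2s_as_b(\delta_a-\delta_b),
$$

we obtain

$$
\frac{\partial g_a}{\partial x_a}\le g_a,\qquad (g_a-g_b)\coth\frac{x_{ab}}2\le g_a+g_b. \tag{A.2}
$$

The vectors $w_a=Xu_a/\sqrt{s_a}$, $a\le r$, form an orthonormal basis of the column space of $G$, and $g_a=\mathbb E[w_a^\top GG^\top w_a\mid X]$. Thus

$$
g_*:=\max_ag_a\le\mathbb E[\|G\|^2\mid X],\qquad \sum_ag_a=\mathbb E[\operatorname{tr}GG^\top\mid X],\qquad \sum_ag_a^2\le\mathbb E[\operatorname{tr}(GG^\top)^2\mid X].
$$

Using $\mathbb E\|G\|^4\le Cp^2$ and $\mathbb E\operatorname{tr}(GG^\top)^2=np(n+p+1)$, we get

$$
\mathbb Eg_*^2\le Cp^2,\qquad \mathbb E\operatorname{tr}T=0,\qquad \mathbb E(\operatorname{tr}T)^2\le2np,\qquad N\le n. \tag{A.3}
$$

**Integration by parts.** Let $\Phi(S)=\sum_a\phi_au_au_a^\top$ be an orthogonally equivariant function that is smooth on the positive semidefinite matrices of rank $r$. The matrix $S(t)=e^{tH/2}Se^{tH/2}$ has the law of $S$ under $\Sigma=e^{tH}$. Differentiating $\mathbb E\Phi(S(t))$ at zero gives

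$$
\mathbb E\dot\Phi=\tfrac12\mathbb E[\operatorname{tr}(HT)\Phi]. \tag{A.4}
$$

In the eigenbasis of $S$, first-order perturbation theory gives

$$
\dot\Phi_{ab}=\tfrac12(\phi_a-\phi_b)\coth(x_{ab}/2)H_{ab}\quad(a\ne b),\qquad \dot\Phi_{aa}=\sum_{b\le r}\frac{\partial\phi_a}{\partial x_b}H_{bb},
$$

where the first expression is zero for $a,b>r$. Pair (A.4) with $H$ and sum over an orthonormal basis of the symmetric matrices. This yields a form of the identity of Stein and of Haff (1979):

$$
\mathbb E\operatorname{tr}(T\Phi)=\mathbb E\Big[\sum_{a<b}(\phi_a-\phi_b)\coth\frac{x_{ab}}2+2\sum_{a\le r}\frac{\partial\phi_a}{\partial x_a}\Big]. \tag{A.5}
$$

We use this for $\Phi=T$, and for $\phi_a=p^{-1}\sum_bK(x_{ab})$ with a bounded, Lipschitz, analytic kernel $K$. In the kernel case, $\Phi$ and $\dot\Phi$ are bounded. For a fixed spectrum, $T$ and $\dot T$ grow polynomially and $X$ has Gaussian tails. For the inverse Wishart law, $T$ and $\dot T$ are bounded. Differentiation under the expectation is therefore justified in each case.

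## Appendix B. Proofs

### B.1. The universal score

We show that the score and its approximation each have squared norm at most their inner product, up to $O(\theta)$.

**Proof of Proposition 1.**

*Kernels.* Let $K_\theta(u)=\sinh u/(\cosh u-\cos\theta)$. Then $\xi_a=p^{-1}\sum_bK_{2\theta}(x_{ab})$, and

$$
\coth\frac{u+\mathrm i\theta}2=K_\theta(u)-2\pi\mathrm iP_\theta(u).
$$

We first work with the odd kernel $\tilde K=P_\theta*K_\theta$. Let $\tilde\Xi$ have eigenvectors $u_a$ and eigenvalues $\psi_a=p^{-1}\sum_b\tilde K(x_{ab})$.

At $t\ne0$, the Fourier transforms of $P_\theta$ and $K_\theta$ are

$$
\frac{\sinh((\pi-\theta)t)}{\sinh\pi t}\qquad\text{and}\qquad-2\pi\mathrm i\,\frac{\cosh((\pi-\theta)t)}{\sinh\pi t}.
$$

It follows that $\tilde K(u)=\beta K_{2\theta}(u)+uP_{2\theta}(u)$, because both sides are bounded and odd and have transform $-\pi\mathrm i\sinh(2(\pi-\theta)t)/\sinh^2\pi t$. Hence $\beta K_{2\theta}\le\tilde K\le K_{2\theta}$ on $(0,\infty)$. Put

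$$
\chi(u)=1-K_{2\theta}(u)\tanh\frac u2=\frac{1-\cos2\theta}{\cosh u-\cos2\theta}=2\pi\tan\theta\,P_{2\theta}(u).
$$

Since $K_{2\theta}(u)^2\le1+2/(\cosh u-\cos2\theta)$, we obtain

$$
0\le1-\tilde K(u)\tanh\frac u2\le\theta+\chi(u),\qquad (K_{2\theta}-\tilde K)^2\le\theta^2+C\chi. \tag{B.1}
$$

For $|v|\le\theta$ we have $P_\theta(u-v)\ge cP_{2\theta}(u)$, as both sides are comparable to $\theta/\{\theta^2+\sinh^2(u/2)\}$. Also $\int_{-\theta}^\theta P_\theta\ge c$. Thus $\chi\le C\theta\,P_\theta*P_\theta$, and Cauchy–Schwarz gives

$$
\bar\chi:=p^{-2}\sum_{a,b\le r}\chi(x_{ab})\le C\theta\int\rho_\theta^2\le C\theta J_\theta^{1/2}. \tag{B.2}
$$

*The norm of the approximation.* Let $c_a(z)=\coth((z-x_a)/2)$, which is $1$ for $a>r$, and let $\zeta=p^{-1}\sum_ac_a$. Write

$$
\zeta(y+\mathrm i\theta)=h(y)-2\pi\mathrm i\rho_\theta(y).
$$

The function $\zeta$ is analytic on $\theta\le\operatorname{Im}z\le\pi$ and real on the upper edge. It tends to $1$ and $1-2q$ as $\operatorname{Re}z\to+\infty$ and $-\infty$. The imaginary part of Cauchy's theorem for $\zeta^3$ on this strip is

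$$
\int(6\pi h^2\rho_\theta-8\pi^3\rho_\theta^3)=\pi\beta\{1-(1-2q)^3\}.
$$

Comparison with (2.5) shows that

$$
J_\theta=\int h^2\rho_\theta+\beta q^2(1-q). \tag{B.3}
$$

Now $\psi_a=(P_\theta*h)(x_a)$ for $a\le r$, and $\psi_a=-\beta q$ for $a>r$. Jensen's inequality and (B.3) give

$$
\|\tilde\Xi\|_2^2\le J_\theta. \tag{B.4}
$$

*The inner product.* For a function $\phi$ on $[-\infty,\infty)$, differentiable on $\mathbb R$, set

$$
D(\phi)=p^{-2}\Big[\sum_{a<b}\{\phi(x_a)-\phi(x_b)\}\coth\frac{x_{ab}}2+\sum_{a\le r}\phi'(x_a)\Big].
$$

We have $(c_a-c_b)\coth(x_{ab}/2)=c_ac_b-1$ and $2\,\partial c_a/\partial x_a=c_a^2-1$. Hence $D$ maps $\coth((z-\cdot)/2)$ to $(\zeta(z)^2-1)/2$. Taking imaginary parts,

$$
D(P_\theta(y-\cdot))=h(y)\rho_\theta(y).
$$

Let $\varphi(x)=\int P_\theta(y-x)\{h(y)+q\}\,dy$, with $\varphi(-\infty)=0$. Then $\psi_a=\varphi(x_a)-\beta q$ for every $a$. Since $\sum_a\psi_a=0$, we also have $\int h\rho_\theta=\beta q(1-q)$. Therefore

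$$
D(\varphi)=\int(h+q)h\rho_\theta=J_\theta.
$$

Both $\varphi'(x_a)$ and $\partial\psi_a/\partial x_a$ are bounded by $\sup|\tilde K'|\le C\theta^{-2}$. With $Z=T/p$, identity (A.5) and $p\theta^3\ge1$ give

$$
\mathbb E\tau(Z\tilde\Xi)=\mathbb EJ_\theta+O(\theta). \tag{B.5}
$$

Let $J=\mathbb E\|Z\|_2^2=(1+1/p)N/p$, which is at most $2\kappa$ by (A.3). By (B.4), the left side of (B.5) is at most $(J+\mathbb EJ_\theta)/2$. As $J_\theta\le C\theta^{-2}$ has finite mean,

$$
\mathbb EJ_\theta\le J+C\theta\le C. \tag{B.6}
$$

*The norm of the score.* Apply (A.5) to $\Phi=T$ and split

$$
\coth\frac u2=\tilde K(u)+\Big\{1-\tilde K(u)\tanh\frac u2\Big\}\coth\frac u2 .
$$

After division by $p^3$, the first part contributes $\mathbb E\tau(Z\tilde\Xi)$. The factor in braces is nonnegative, so (A.2) and (B.1) bound the rest from above:

$$
J\le\mathbb E\tau(Z\tilde\Xi)+\mathbb E\Big[\frac{g_*}p\Big(\theta+\bar\chi+\frac2p\Big)\Big]\le\mathbb E\tau(Z\tilde\Xi)+C\theta. \tag{B.7}
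$$

The last step uses Cauchy–Schwarz with (A.3), (B.2) and (B.6).

Equations (B.5)–(B.7) give $|J-\mathbb EJ_\theta|\le C\theta$, which implies the second claim. Equations (B.4), (B.5) and (B.7) give $\mathbb E\|Z-\tilde\Xi\|_2^2\le C\theta$. Finally, $\|\Xi-\tilde\Xi\|_2^2\le\theta^2+C\bar\chi$ by (B.1), and this has mean at most $C\theta$. ∎

### B.2. The effective sample size

**Proof of Theorem 1.** The upper bound in (a) is in (A.3). The lower bound follows from Proposition 1 with $\theta=p^{-1/3}$ by dropping the integral in (2.5). It is trivial for $p<64$.

Under the assumptions of (b), the spectral distribution of $S/n$ converges almost surely to a nonrandom probability measure with mass $1-q_\infty$ at zero (Silverstein, 1995; Silverstein and Choi, 1995). Fix $\theta$. The functions $\rho_\theta(\cdot+\log n)$ are uniformly bounded and converge pointwise to $P_\theta*\varrho$, and their integrals converge to its integral. They therefore converge in $L^1$ and in $L^3$. By bounded convergence and Proposition 1,

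$$
\limsup\Big|\frac Np-\frac\beta3\{1-(1-q_\infty)^3\}-\frac{4\pi^2}3\int(P_\theta*\varrho)^3\Big|\le C\theta .
$$

Thus $P_\theta*\varrho$ stays bounded in $L^3$ as $\theta\to0$. Since $P_\theta$ is an approximate identity, $\varrho\in L^3$ and $P_\theta*\varrho\to\varrho$ in $L^3$. Letting $\theta\to0$ proves (b). ∎

From now on $m\ge C$, so that $cp\le N(\Lambda_i,n_i)\le\kappa p$ for every $i$.

### B.3. The minimax risk

The upper bound in Theorem 2 uses Lemmas 1 and 2, which are stated and proved after it.

**Proof of Theorem 2.**

*Lower bound.* Put $\Sigma=e^H$. Give the $d$ coordinates of the traceless symmetric matrix $H$, in a basis orthonormal for the trace inner product, independent $\mathcal N(0,1/(p\sqrt k))$ priors. Then $k^{1/4}\|H\|$ has sub-Gaussian tails uniformly in $p$. Hence

$$
\mathbb Ee^{\|H\|^2}\le1+Ck^{-1/2},\qquad \mathbb E\|H\|_2^6\le Ck^{-3/2}.
$$

Scale an estimator $\check\Sigma$ to determinant one, and let $\check H$ be the projection of $\log\check\Sigma$ onto the ball $\|\cdot\|_2\le1/2$. Positive definite matrices satisfy $\|\log A^{-1/2}BA^{-1/2}\|_2\ge\|\log B-\log A\|_2$ (Bhatia, 2007, Theorem 6.1.4). Considering separately $\|H\|_2\le1/2$ and $\|H\|_2>1/2$ gives

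$$
\|\check H-H\|_2^2\le L(\check\Sigma,\Sigma)+64\|H\|_2^6. \tag{B.8}
$$

For a basis element $Y$, we have $e^{H+tY}=e^{H/2}\{I+tA+O(t^2)\}e^{H/2}$, where $A=\int_{-1/2}^{1/2}e^{sH}Ye^{-sH}ds$. This matrix is traceless and symmetric, and

$$
\operatorname{tr}A^2\le(\sinh\|H\|/\|H\|)^2\le e^{\|H\|^2}.
$$

By equivariance and (A.1), the Fisher information for this coordinate is at most $e^{\|H\|^2}p(p+1)N_\bullet/(4d)$.

The van Trees inequality bounds the Bayes mean squared error of a coordinate below by the reciprocal of the mean Fisher information plus the prior information (Gill and Levit, 1995). Its integration by parts is valid here since $\check H$ is bounded and the prior is Gaussian. Summing over coordinates,

$$
\mathbb E\|\check H-H\|_2^2\ge\frac{d/p}{(1+Ck^{-1/2})p(p+1)N_\bullet/(4d)+p\sqrt k}\ge(1-Ck^{-1/2})\frac p{N_\bullet}.
$$

We used $N_\bullet\ge ckp$, and $4d^2\ge p^3(p+1)$ for $p\ge4$. By (B.8) and $N_\bullet\le\kappa kp$, the same bound holds for the Bayes risk under $L$, with a larger $C$. The prior does not depend on the $\Lambda_i$.

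*Upper bound: setup.* Under $X_i\mapsto X_iA$, the matrices $\tilde\Sigma$ and $\hat\Sigma$ become multiples of $A^\top\tilde\Sigma A$ and $A^\top\hat\Sigma A$, and $\hat N$ is unchanged. We may thus take $\Sigma=I$. Write $\tilde\Sigma=e^{-H}$, so that $H$ is traceless and independent of the studies $i>k_0$. The sums below run over these studies. Put

$$
\alpha_i=\frac{\mathbb E\operatorname{tr}(T_i\,\Xi(S_i))}{2d},\qquad v_i=\mathbb E\|\Xi(S_i)\|_2^2,
$$

and let $\alpha=\sum\alpha_i$, $v=\sum v_i$ and $\hat v=\hat N/p$. By Proposition 1, both $\alpha_i$ and $v_i$ equal $N(\Lambda_i,n_i)/p+O(\theta^{1/2})$. Therefore

$$
\alpha/v=1+O(\theta^{1/2}),\qquad v=\{1+O(\theta^{1/3})\}N_\bullet/p\asymp k. \tag{B.9}
$$

The matrices $\Xi(S_i)$ are traceless with invariant laws, so they are centred. Hence $U=v^{-1}\sum\Xi(S_i)$ satisfies $\mathbb E\|U\|_2^2=1/v$.

Take $\mathcal E_0$ and $\eta$ from Lemma 2. On $\mathcal E_0$ we have $\|H\|_4\le C\eta$, and $\mathbb E\eta^4\le Ck_0^{-2}$. Let

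$$
\mathcal E=\mathcal E_0\cap\{\eta\le\theta^4\}\cap\Big\{\Big|\sum\|\Xi(S_i)\|_2^2-v\Big|\le k\theta^{1/2}\Big\}.
$$

Lemma 2, Hoeffding's inequality with $\|\Xi\|\le1/\theta$, and $k\ge\theta^{-10}$ give

$$
\mathbb P(\mathcal E^c)\le Ce^{-ck_0\theta^8}+2e^{-2k\theta^5}\le Ck^{-2}.
$$

On $\mathcal E$, Lemma 1 gives $\big|\|\Xi_i\|_2^2-\|\Xi(S_i)\|_2^2\big|\le C\theta^{-3}\eta\le C\theta$. Consequently

$$
\hat v/v=1+O(\theta^{1/2})\quad\text{on }\mathcal E. \tag{B.10}
$$

*Upper bound: linearization.* With $\Omega=\sum\{\Xi_i-\Xi(S_i)-\alpha_iH\}$,

$$
M-H-U=(\alpha/\hat v-1)H+(v/\hat v-1)U+\Omega/\hat v .
$$

Given the first $k_0$ studies, the terms of $\Omega$ are independent. Bounding their means and variances by Lemma 1, the conditional mean of $\|\Omega\|_2^2$ is at most

$$
Ck^2\theta^{-6}\|H\|_4^4+Ck\theta^{-4}\|H\|_2^2 .
$$

Write $\|Y\|_{\mathcal E}=(\mathbb E\,1_{\mathcal E}\|Y\|_2^2)^{1/2}$. Using $k_0\ge\theta^{1/3}k$ and $k^{-1/2}\le\theta^5$, we find

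$$
\|M-H-U\|_{\mathcal E}\le C\Big(\frac{\theta^{1/2}}{\sqrt{k_0}}+\frac{\theta^{-3}}{k_0}+\frac{\theta^{-2}}{\sqrt{kk_0}}\Big)\le\frac{C\theta^{1/3}}{\sqrt k}. \tag{B.11}
$$

In particular, $\|M\|_{\mathcal E}\le Ck_0^{-1/2}$.

*Upper bound: the loss.* Let $Z_t=\log(e^{-tH/2}e^{\bar M}e^{-tH/2})$, so that $Z_0=\bar M$ and $Z_1=\log\hat\Sigma$. In an eigenbasis of $Z_t$, with eigenvalues $z_a$,

$$
(\dot Z_t)_{ab}=-H_{ab}\,\frac{z_a-z_b}2\coth\frac{z_a-z_b}2 .
$$

Since $0\le u\coth u-1\le|u|$,

$$
\|\dot Z_t+H\|_2\le\tfrac12\|Z_tH-HZ_t\|_2\le\|Z_t\|_4\|H\|_4.
$$

Also $\frac d{dt}\tau(Z_t^4)=-4\tau(Z_t^3H)$, which gives $\|Z_t\|_4\le\|\bar M\|_4+\|H\|_4$.

A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in $\|\cdot\|_2$. Clipping moves a number $x$ by at most $x^2$, so $\|\bar M-H\|_2\le\|M-H\|_2+\|H\|_4^2$. Moreover, $\|\bar M\|_4^2\le\|M\|_2$. Together these bounds yield

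$$
\|\log\hat\Sigma\|_2\le\|M-H\|_2+2\|H\|_4^2+\|H\|_4\|M\|_2^{1/2}.
$$

By (B.11) and Cauchy–Schwarz,

$$
\|\log\hat\Sigma\|_{\mathcal E}\le v^{-1/2}+C\theta^{1/3}k^{-1/2}+Ck_0^{-3/4}\le(1+C\theta^{1/3})v^{-1/2}.
$$

The risk is at most $\|\log\hat\Sigma\|_{\mathcal E}^2+\mathbb P(\mathcal E^c)$. Now (B.9) and $\theta^{1/3}=m^{-1/30}$ finish the proof. ∎

**Lemma 1.** *Let $\Sigma=I$, let $H$ be a fixed traceless symmetric matrix, and put $S(t)=e^{tH/2}Se^{tH/2}$. For $\theta\le1/4$,*

$$
\|\Xi(S)\|\le1/\theta,\qquad \|\Xi(S(1))-\Xi(S)\|_2\le C\theta^{-2}\|H\|_2,
$$

$$
\Big\|\mathbb E\,\Xi(S(1))-\frac{\mathbb E\operatorname{tr}(T\,\Xi(S))}{2d}H\Big\|_2\le C\theta^{-3}\|H\|_4^2 .
$$

**Proof.** For positive semidefinite $Y$ of any dimension, let

$$
\Gamma(Y)=(Y+e^{2\mathrm i\theta})(Y-e^{2\mathrm i\theta})^{-1}.
$$

Then $\|\Gamma(Y)\|\le\cot\theta\le1/\theta$, and $\operatorname{Re}\Gamma(y)=K_{2\theta}(\log y)$ for scalars. This proves the first bound.

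Along $Y(t)=e^{tA/2}Ye^{tA/2}$, differentiating the resolvent gives the Riccati equation

$$
\dot\Gamma=\tfrac12(A-\Gamma A\Gamma).
$$

By Hölder's inequality, $\|\dot\Gamma\|_j\le\theta^{-2}\|A\|_j$ and $\|\ddot\Gamma\|_2\le\theta^{-3}\|A\|_4^2$. These bounds do not involve the spectrum of $Y$.

The path $S(t)/\epsilon$ has this form with $A=H$. So does

$$
Y_\epsilon(t)=S(t)\otimes\{S(t)+\epsilon e^{tH}\}^{-1},
$$

with $A=H\otimes I-I\otimes H$, whose normalized norms are at most $2\|H\|_j$. Comparing eigenvalues on the range and the kernel of $S(t)$ shows that

$$
\Xi(S(t))=\lim_{\epsilon\downarrow0}\operatorname{Re}\Big[(\mathrm{id}\otimes\tau)\,\Gamma(Y_\epsilon(t))+\frac{1-q}2\{I-\Gamma(S(t)/\epsilon)\}\Big].
$$

The partial trace $\mathrm{id}\otimes\tau$ contracts the normalized 2-norm. Hence $\Xi(S(t))$ has derivative bounded by $C\theta^{-2}\|H\|_2$, and this derivative is Lipschitz in $t$ with constant $C\theta^{-3}\|H\|_4^2$. The second bound follows. The third follows from Taylor's formula, $\mathbb E\,\Xi(S)=0$, (A.4) and (A.1). ∎

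**Lemma 2.** *Let $\Sigma=I$, $\min(k_0,p)\ge C$ and $\tilde\Sigma=e^{-H}$. There are an event $\mathcal E_0$ and a positive random variable $\eta$, both determined by the first $k_0$ studies, such that*

$$
\mathbb P(\mathcal E_0^c)\le Ce^{-ck_0},\qquad \mathbb P(\eta>t)\le Ce^{-ck_0t^2}\quad(t>0),
$$

*and $\tau\exp\{|H|/(C\eta)\}\le2$ on $\mathcal E_0$.*

**Proof.** The $\Pi_i=\Pi(V_i)$ are independent uniform projectors of rank $\ell$. Let $\gamma=\ell/p\in[1/(4\kappa),1/2]$ and

$$
\eta=\Big\|k_0^{-1}\sum_{i\le k_0}\Pi_i-\gamma I\Big\|.
$$

*Concentration.* Write $\|\cdot\|_F$ for the unnormalized Frobenius norm. A $\lambda$-Lipschitz function of independent Haar matrices in $SO(p)$, for the $\ell^2$ sum of the Frobenius metrics, deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2/\lambda^2}$ (Meckes, 2019, Theorem 5.17). For a unit vector $u$, the function $k_0^{-1}\sum_iu^\top\Pi_iu$ has mean $\gamma$ and $\lambda\le2/\sqrt{k_0}$. A $1/4$-net of the sphere gives $\mathbb P(\eta>t)\le2\cdot9^pe^{-ck_0pt^2}$, which implies the stated tail bound.

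*Expansion.* Define a seminorm, bounded by $\|\cdot\|_F$, by

$$
\mathcal D(Q)^2=k_0^{-1}\sum_i\|Q\Pi_i-\Pi_iQ\|_F^2.
$$

Let $Q$ be a projector of rank $j\le p/2$. By (A.1),

$$
\mathbb E\mathcal D(Q)^2=j(p-j)\,p\gamma(1-\gamma)/d\ge\gamma j/4.
$$

As a function of the Haar matrices, $\mathcal D(Q)$ again has $\lambda\le2/\sqrt{k_0}$, so its variance is at most $C/(k_0p)$. With $c_0=\gamma/64$, it follows that $\mathcal D(Q)\ge2\sqrt{c_0j}$ except with probability $2e^{-ck_0pj}$.

The projectors of rank $j$ have a $\sqrt{c_0j}$-net in $\|\cdot\|_F$ of size $C^{pj}$, obtained from an operator norm net of the orthonormal $p\times j$ frames. A union bound shows that, except with probability $Ce^{-ck_0}$,

$$
\mathcal D(Q)^2\ge c_0\operatorname{rank}Q\quad\text{for all projectors of rank at most }p/2. \tag{B.12}
$$

Put $C_1=16/c_0^2$. Let $\mathcal E_0$ be the event that (B.12) holds and $2C_1\eta\le1$, and work on this event.

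Use an eigenbasis of $H$, with eigenvalues $h_a$, and put $w_{ab}=k_0^{-1}\sum_i(\Pi_i)_{ab}^2$. Then $\sum_bw_{ab}\le1$. Let $f\in\mathbb R^p$ have at most $p/2$ nonzero entries. Applying (B.12) to the level sets of $f^2$ gives $\sum_{a,b}w_{ab}|f_a^2-f_b^2|\ge c_0\sum_af_a^2$. Since $\sum_{a,b}w_{ab}(f_a+f_b)^2\le4\sum_af_a^2$, Cauchy–Schwarz yields

$$
\sum_{a,b}w_{ab}(f_a-f_b)^2\ge\frac{c_0^2}4\sum_af_a^2. \tag{B.13}
$$

*Monotonicity.* Along $\Pi=\Pi(e^{tA/2}V)$ we have $\dot\Pi=\frac12(A\Pi+\Pi A)-\Pi A\Pi$. For diagonal $A$ and $B$, this gives

$$
\operatorname{tr}(B\dot\Pi)=\tfrac12\sum_{a,b}(A_{aa}-A_{bb})(B_{aa}-B_{bb})\Pi_{ab}^2. \tag{B.14}
$$

Let $B=\operatorname{diag}(f_a)$ with $f_a=f(h_a)$, where $f$ is nondecreasing, 1-Lipschitz and has oscillation at most one. Move $V_i$ to $e^{H/2}V_i$ in two stages, first with $A=B$ and then with $A=H-B$.

In the first stage, write $B$ in blocks relative to the range and kernel of $\Pi$. The rate $y=\operatorname{tr}(B\dot\Pi)=\|B_{12}\|_F^2$ satisfies

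$$
\dot y=\operatorname{tr}(B_{22}B_{21}B_{12})-\operatorname{tr}(B_{11}B_{12}B_{21})\ge-y.
$$

So $\operatorname{tr}(B\Pi)$ increases by at least $y(0)/2$. In the second stage it does not decrease, by (B.14), because $f(x)$ and $x-f(x)$ are both nondecreasing. The final projectors average to $\gamma I$ by the definition of $\tilde\Sigma$. Averaging over $i$,

$$
\tfrac14\sum_{a,b}w_{ab}(f_a-f_b)^2\le\operatorname{tr}\Big\{B\Big(\gamma I-k_0^{-1}\sum_i\Pi_i\Big)\Big\}\le\eta\sum_a|f_a| .
$$

If at most $p/2$ of the $f_a$ are nonzero, (B.13) and Cauchy–Schwarz now give

$$
\sum_af_a^2\le(C_1\eta)^2\,\#\{a:f_a\ne0\}. \tag{B.15}
$$

*Iteration.* Let $h_*$ be a median of the $h_a$ and let $\sigma=2C_1\eta$. For $t\ge h_*$, apply (B.15) to $f(x)=\min\{(x-t)_+,\sigma\}$. This gives

$$
\#\{a:h_a>t+\sigma\}\le\tfrac14\#\{a:h_a>t\}.
$$

The choice $f(x)=-\min\{(t-x)_+,\sigma\}$ for $t\le h_*$ treats the lower tail. So at most a fraction $4^{-j}$ of the eigenvalues satisfy $|h_a-h_*|>j\sigma$. Since $H$ is traceless, $|h_*|\le2\sigma$, and the exponential bound follows. ∎

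### B.4. Asymptotic normality of the correlations

**Proof of Theorem 3.** The first claim follows from (B.9) and (B.10). For the second, let $\hat\Sigma_0$ be the estimator computed from the matrices $X_i\Sigma^{-1/2}$, and use the notation of the upper bound. Then $\hat\Sigma$ is a multiple of $\Sigma^{1/2}\hat\Sigma_0\Sigma^{1/2}$.

Expanding the fourth power of a sum of independent centred matrices gives $\mathbb E\|U\|_4^4\le C\theta^{-4}k^{-2}$. Hence $\|H+U\|_4^2=o_P(k^{-1/2})$. The clipped exponential is Lipschitz and differs from $1+x$ by at most $Cx^2$. Lemma 2 gives $\|e^H-I-H\|_2=O_P(k_0^{-1})$. With (B.11), the matrix $Y=e^{\bar M}-e^H$ therefore satisfies

$$
\|Y-U\|_2=o_P(k^{-1/2}),\qquad \|Y\|_4=O_P(k_0^{-1/4}).
$$

Now $\hat\Sigma_0-I=e^{-H/2}Ye^{-H/2}$ and $\|e^{-H/2}-I\|_8=O_P(k_0^{-1/2})$. Hölder's inequality gives

$$
\hat\Sigma_0=I+U+\Delta,\qquad \|\Delta\|_2=o_P(k^{-1/2}).
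$$

Choose a $p\times2$ matrix $V$ with orthonormal columns, and unit vectors $e,f\in\mathbb R^2$, such that $Ve$ and $Vf$ are positive multiples of columns $a$ and $b$ of $\Sigma^{1/2}$. Then $e^\top f=R_{ab}$. The laws of $U$ and $\Delta$ are invariant under conjugation. Applying (A.1) conditionally on their eigenvalues gives

$$
V^\top UV=O_P((kp)^{-1/2}),\qquad V^\top\Delta^\circ V=o_P((kp)^{-1/2}).
$$

Let $I_2+E$ be $V^\top\hat\Sigma_0V$ scaled to determinant one. Since $\tau(\Delta)=o_P(1)$,

$$
e^\top Ef=\operatorname{tr}(AU)+o_P((kp)^{-1/2}),\qquad A=\tfrac12V(ef^\top+fe^\top-R_{ab}I_2)V^\top .
$$

The nonzero eigenvalues of $A$ are $\pm1/2$. By (A.1), $\operatorname{tr}(AU)$ has variance $p/(2dv)=(1+o(1))/N_\bullet$. Concentration on the sphere gives $\mathbb E\{\operatorname{tr}(A\,\Xi(S_i))\}^4\le C\theta^{-4}p^{-2}$. The Lyapunov ratio is thus $O(\theta^{-4}/k)\to0$, and $N_\bullet^{1/2}e^\top Ef$ converges to $\mathcal N(0,1)$.

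Let $z=\operatorname{artanh}R_{ab}$ and $z+\delta=\operatorname{artanh}\hat R_{ab}$. The identity $\sinh(\operatorname{artanh}x)=x/\sqrt{1-x^2}$ gives $\sinh(z+\delta)=\sinh z+(e^\top Ef)\cosh z$, that is,

$$
\sinh\delta+(\cosh\delta-1)\tanh z=e^\top Ef .
$$

The left side is increasing in $\delta$ and equals $\delta+O(\delta^2)$ near zero, uniformly in $z$. Hence $\delta=(1+o_P(1))\,e^\top Ef$, which proves the claim. ∎

### B.5. The inverse Wishart case

**Proof of Corollary 1.** Consider one study with $W\sim\mathcal W_p^{-1}(I,\nu)$. Let $T=(\nu+n)B-nI$, with $B=S(I+S)^{-1}$, be its marginal score, and let $N_\nu$ be the corresponding value of (2.3). Identity (A.5) gives

$$
\mathbb E\operatorname{tr}T^2=(\nu+n)\,\mathbb E\big[\operatorname{tr}B\operatorname{tr}(I-B)+\operatorname{tr}\{B(I-B)\}\big].
$$

Substituting $B=(T+nI)/(\nu+n)$ and using $\mathbb E\operatorname{tr}T=0$,

$$
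(\nu+n+1)\,\mathbb E\operatorname{tr}T^2=n\nu p(p+1)-\mathbb E(\operatorname{tr}T)^2 .
$$

By (A.3), $N_\nu=n\nu/(n+\nu)+O(1)$.

Take $\theta=p^{-1/3}$. Apply Section B.1 once to the inverse Wishart law and once conditionally on the spectrum $\Lambda$ of $W$. This gives

$$
\mathbb EN(\Lambda,n)=p\,\mathbb EJ_\theta+O(p^{2/3})=\frac{n\nu}{n+\nu}+O(p^{2/3}).
$$

The variables $N(\Lambda_i,n_i)$ are independent and lie in $[cp,\kappa p]$, so $\mathbb E[1/N_\bullet]=\{1+O(1/k)\}/\mathbb EN_\bullet$. It remains to average both bounds of Theorem 2 over the $\Lambda_i$. For the lower bound this is valid because it was proved for a Bayes risk whose prior does not depend on the $\Lambda_i$. ∎
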